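\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}

\title{A short convergence proof for plug-and-play Douglas-Rachford
splitting with proximal denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hurault, Chambolle, Leclaire and Papadakis proved that Plug-and-Play
Douglas-Rachford Splitting, run with a denoiser
$D=\id-\nabla g=\prox_\phi$, converges for every value of the regularization
parameter. Their argument first transfers regularity from the learned potential
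$g$ to the implicit regularizer $\phi$, and then adapts the nonconvex
Douglas-Rachford theory to $\phi$. We give a short proof that works on $g$
directly and needs no regularity of $\phi$. The decrease of the
Douglas-Rachford envelope comes from one expansion of squares and two Taylor
bounds at the same point. The only non-elementary tool is the classical
\L{}ojasiewicz inequality, which gives convergence of the whole sequence. If
$\nabla g$ is $L$-Lipschitz and $\beta$ is the relaxation parameter, the proof
applies when $L<1/2$ and $\beta(1+L)<1$, a range that contains the original one.
\end{abstract}

\section{Introduction}

Many image restoration methods compute a critical point of an objective
\begin{equation}\label{eq:F}
F=\lambda f+\phi ,
\end{equation}
in which $f$ measures the misfit to the observation, $\phi$ is a regularizer and
$\lambda>0$ is the regularization parameter. Here both functions may be
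nonconvex, and $f$ may be nonsmooth. Douglas-Rachford Splitting (DRS) handles
such objectives through the proximal operators of the two terms.

\paragraph{Plug-and-Play algorithms}
A Plug-and-Play (PnP) method~\cite{VBW} calls a denoiser in place of the
proximal operator of $\phi$. The Gradient Step denoiser~\cite{CBFR,HLPa} has the
form $D=\id-\nabla g$ for a learned potential $g$. When $\nabla g$ is
$L$-Lipschitz with $L<1$, it is the proximal operator of a function
$\phi$~\cite{GN,HLPb}, so that PnP-DRS is DRS for~\eqref{eq:F} with unit
stepsize. This scheme is known as ProxPnP-DRS. Its first analysis~\cite{HLPb}
assumed either a bound on $\lambda$ or convexity of the range of $D$. The main
theorem of Hurault, Chambolle, Leclaire and Papadakis~\cite[Theorem~3]{HCLP}
removes both assumptions. It gives convergence for all $\lambda>0$ when $L$ and
the relaxation parameter $\beta\in(0,1)$ satisfy
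\begin{equation}\label{eq:cubic}
\beta(2L^3-3L^2+1)+(2L^2+L-1)<0 .
\end{equation}
This is the theorem we reprove. (The relaxed proximal gradient scheme that also
appears in~\cite{HCLP} comes from the earlier paper~\cite{HCLPa} and is not
considered here.)

The proof in~\cite{HCLP} goes through the regularizer. Starting from the
characterization of proximal operators in~\cite{GN}, it shows that $\phi$ is
$\frac{L}{1+L}$-weakly convex, that $\nabla\phi$ is $\frac{L}{1-L}$-Lipschitz on
the range of $D$, and, by the analytic inverse function theorem, that $\phi$ is
analytic there. The two constants are then inserted in the descent computation
of Themelis and Patrinos~\cite{TP}. For convergence of the iterates, the reader
is sent to the three-variable Kurdyka-\L{}ojasiewicz argument of Li and
Pong~\cite[Theorem~2]{LP}. The recent extension to three operators~\cite{QTBLS}
rests on the same two constants.

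A second proof can be assembled from the literature. The denoiser is in fact
onto, as shown in~\cite[Proposition~A.3]{H26}. Hence $\phi$ is smooth on the
whole space, and~\cite[Theorem~4.1]{TP}, applied with the two constants above,
gives sufficient decrease when
\begin{equation}\label{eq:range}
L<\tfrac12 \qquad\text{and}\qquad 0<\beta<\tfrac{1}{1+L}.
\end{equation}
This route still needs the regularity of $\phi$ and a Kurdyka-\L{}ojasiewicz
argument. In addition, the quoted theorem is proved with a refined lower bound
for smooth weakly convex functions~\cite[Theorem~2.2]{TP}, an auxiliary
Lipschitz constant that has to be tuned, and a distinction of cases.

\subsection*{Contributions and outline}

We prove the whole theorem on the range~\eqref{eq:range} without establishing
any regularity of $\phi$. The contribution is the proof, since the range itself
can be deduced from~\cite{TP} as just explained. We use no weak convexity, no
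inverse function theorem, no subdifferential calculus and no earlier result on
DRS or on proximal denoisers.

In Section~\ref{sec:defs}, we fix the terminology and prove the inequality on
$g$ that drives the analysis (Lemma~\ref{lem:key}).

In Section~\ref{sec:denoiser}, we define $\phi$ by a maximum, from which
$D=\prox_\phi$ can be read off.

In Section~\ref{sec:DRS}, we write the Douglas-Rachford envelope as an explicit
function of two variables and prove the theorem. This expression and its
gradient are two-variable forms of formulas found by Patrinos, Stella and
Bemporad~\cite[(12), (14)]{PSB} for convex problems. We show that the same
expression yields the nonconvex decrease, the lower bound and the boundedness of
the iterates. It is also visibly analytic when $f$ and $g$ are.

\section{Definitions and useful properties}\label{sec:defs}

\subsection{Definitions}

For $h:\R^n\to\R\cup\{+\infty\}$, we write $\dom h=\{h<+\infty\}$ and denote by
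$\prox_h(x)$ the set of minimizers of $h+\frac12\norm{\cdot-x}^2$. This is a
nonempty subset of $\dom h$ if $h$ is proper, lower semicontinuous (lsc) and
bounded from below. We call $h$ \emph{coercive} if its sublevel sets are
bounded, \emph{real analytic} if $\dom h$ is open and $h$ is analytic on it, and
\emph{$L$-smooth} if it is differentiable on $\R^n$ with $L$-Lipschitz gradient.
A point $y\in\dom h$ is \emph{critical} if
\[
\liminf_{u\to y}\frac{h(u)-h(y)}{\norm{u-y}}\ge0 .
\]
This says that $0$ is a Fr\'echet subgradient of $h$ at $y$. It implies
criticality for the limiting subdifferential, which is the notion used
in~\cite{HCLP}.

\subsection{Useful inequalities}

We rely on two classical facts. The first is the Taylor bound, or descent lemma,
for an $L$-smooth function $g$:
\begin{equation}\label{eq:taylor}
|g(x+v)-g(x)-\ip{\nabla g(x)}{v}|\le\tfrac L2\norm{v}^2
\qquad\text{for all }x,v\in\R^n .
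\end{equation}
The second is needed only for convergence of the whole sequence.

\begin{lemma}[\L{}ojasiewicz inequality~\cite{Loj}]\label{lem:loj}
Let $H$ be analytic near $\bar w\in\R^m$. There are $\theta\in(0,1)$ and $C>0$
such that $|H(w)-H(\bar w)|^\theta\le C\norm{\nabla H(w)}$ for all $w$ in an
open neighborhood of $\bar w$.
\end{lemma}

The next lemma replaces all the estimates on $\phi$. Its proof compares two
Taylor bounds at a third point, a device familiar from the proof that gradients
of smooth convex functions are cocoercive~\cite[Theorem~2.1.5]{Nes}.

\begin{lemma}\label{lem:key}
Let $g$ be $L$-smooth with $L\le\frac12$. For $x,x'\in\R^n$, set
\[
d=x'-x,\qquad e=\nabla g(x')-\nabla g(x),\qquad
B=g(x')-g(x)-\ip{\nabla g(x')}{d}.
\]
Then $B+\norm{e}^2\le\frac L2\ip{d}{d-2e}$.
\end{lemma}

\begin{proof}
Let $v=e+Ld$. By~\eqref{eq:taylor} at $x'$ and at $x$,
\[
g(x')+\ip{\nabla g(x')}{v-d}-\tfrac L2\norm{v-d}^2
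\le g(x+v)\le g(x)+\ip{\nabla g(x)}{v}+\tfrac L2\norm{v}^2 .
\]
Rearranging and using $L\le\frac12$,
\[
B\le\tfrac L2\norm{d}^2-\ip{e+Ld}{v}+L\norm{v}^2
\le\tfrac L2\norm{d}^2-\tfrac12\norm{e+Ld}^2 .
\]
Finally, $\frac12\norm{e+Ld}^2\ge\norm{e}^2+L\ip{d}{e}$, because
$L\norm{d}\ge\norm{e}$.
\end{proof}

\section{Proximal Denoiser}\label{sec:denoiser}

Let $g$ be $L$-smooth with $L<1$. The denoiser, its reflection and the
regularizer are
\begin{equation}\label{eq:phi}
D=\id-\nabla g,\qquad R=2D-\id=\id-2\nabla g,\qquad
\phi(y)=\max_{x\in\R^n}\Big\{g(x)-\tfrac12\norm{x-y}^2\Big\}.
\end{equation}
The following facts are known~\cite{GN,HLPb,H26}. They are all we need
about $\phi$, and we include their proof.

\begin{proposition}[The denoiser is a proximal operator]\label{prop:prox}
The map $D$ is a bijection of $\R^n$, and for every $x\in\R^n$,
\begin{equation}\label{eq:prox}
\prox_\phi(x)=\{D(x)\},\qquad \phi(D(x))=g(x)-\tfrac12\norm{\nabla g(x)}^2 .
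\end{equation}
\end{proposition}

\begin{proof}
The function maximized in~\eqref{eq:phi} is strongly concave, with gradient
$y-D(x)$. It therefore has a unique maximizer, which is the unique solution of
$D(x)=y$. So $D$ is bijective, and $\phi(y)+\frac12\norm{y-x}^2\ge g(x)$ for all
$x,y$, with equality exactly when $y=D(x)$. This is~\eqref{eq:prox}.
\end{proof}

The second identity in~\eqref{eq:prox} is the formula that specifies the
regularizer in~\cite[(21)]{HCLP}, up to an additive constant. We are thus
working with the same objective $F=\lambda f+\phi$.

\section{PnP Douglas-Rachford Splitting (PnP-DRS)}\label{sec:DRS}

Starting from $x_0\in\R^n$, ProxPnP-DRS computes, for $k\ge1$,
\begin{equation}\label{eq:DRS}
\left\{
\begin{aligned}
y_k&=D(x_{k-1}),\\
z_k&\in\prox_{\lambda f}(2y_k-x_{k-1}),\\
x_k&=x_{k-1}+2\beta(z_k-y_k),
\end{aligned}
\right.
\end{equation}
where any choice of $z_k$ is allowed. Its Lyapunov function is the
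Douglas-Rachford envelope
\[
F^{DR}(x,y,z)=\lambda f(z)+\phi(y)+\ip{y-x}{y-z}+\tfrac12\norm{y-z}^2 .
\]

\begin{theorem}[Convergence of ProxPnP-DRS]\label{thm:main}
Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lsc, let $g$ be $L$-smooth, and
let both be bounded from below. Suppose that~\eqref{eq:range} holds, as it does
whenever $\beta\in(0,1)$ and $L$ satisfy~\eqref{eq:cubic}. Then, for every
$\lambda>0$, the iterates~\eqref{eq:DRS} have the following properties.
\begin{itemize}
\item[(i)] The sequence $E_k=F^{DR}(x_{k-1},y_k,z_k)$ is non-increasing and has
a finite limit $E_\infty$. More precisely,
\begin{equation}\label{eq:decrease}
E_k-E_{k+1}\ge\delta\norm{y_k-z_k}^2,\qquad
\delta=2\beta(1-2L)\big(1-\beta(1+L)\big)>0 .
\end{equation}
\item[(ii)] The residual $x_k-x_{k-1}=2\beta(z_k-y_k)$ tends to $0$, and
$\min_{k\le K}\norm{y_k-z_k}=\mathcal O(1/\sqrt K)$.
\item[(iii)] If $f$ and $g$ are real analytic and $g$ is coercive, then $(x_k)$
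converges to a point $x^*$, and $(y_k)$ and $(z_k)$ converge to $D(x^*)$, which
is a critical point of $F$.
\end{itemize}
\end{theorem}

\begin{remark}[Hypotheses]
Condition~\eqref{eq:cubic} factors as $\beta(1-L)^2(1+2L)<(1-2L)(1+L)$. It thus
forces $L<\frac12$, and then
\[
\beta(1+L)<\frac{(1-2L)(1+L)^2}{(1+2L)(1-L)^2}
=\frac{1-3L^2-2L^3}{1-3L^2+2L^3}\le1 ,
\]
which is~\eqref{eq:range}. For $\beta=\frac12$, the theorem allows every
$L<\frac12$, while~\eqref{eq:cubic} stops near $0.376$. The lower bound on $g$
and its analyticity are standing assumptions of~\cite[Section~3.3]{HCLP}, where
$g(x)=\frac12\norm{x-N(x)}^2$ for a softplus network $N$.
\end{remark}

\begin{remark}[Which limit is critical]
The wording of~\cite[Theorem~3(iii)]{HCLP} attributes criticality to the limit
of $(x_k)$. As usual for DRS, it has to be read as a statement about $D(x^*)$.
Indeed, take $n=1$, $g(x)=x^2/8$, $f(z)=(z-1)^2/2$, $\lambda=1$ and
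$\beta=\frac12$, so that~\eqref{eq:cubic} holds. Then
$x_k=(x_{k-1}+1)/2\to1$, whereas $\phi(y)=y^2/6$ and the only critical point of
$F$ is $3/4=D(1)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first eliminate $\phi$. Let $H(x,z)=F^{DR}(x,D(x),z)$, so that
$E_k=H(x_{k-1},z_k)$. With $p=\nabla g(x)$ and $a=D(x)-z$,
identity~\eqref{eq:prox} gives
$H(x,z)=\lambda f(z)+g(x)-\frac12\norm{p}^2-\ip{p}{a}+\frac12\norm{a}^2$.
Since $x-z=a+p$ and $R(x)-z=a-p$, this can be written in two ways:
\begin{align}
H(x,z)&=\lambda f(z)+g(x)+\norm{D(x)-z}^2-\tfrac12\norm{x-z}^2 \label{eq:H1}\\
&=\lambda f(z)+\tfrac12\norm{z-R(x)}^2+g(x)-\norm{\nabla g(x)}^2 . \label{eq:H2}
\end{align}
By~\eqref{eq:H2}, the point $z_k\in\prox_{\lambda f}(R(x_{k-1}))$ minimizes
$H(x_{k-1},\cdot)$.

\medskip
\noindent\textbf{(i)} As in~\cite{TP}, we start from $E_{k+1}\le H(x_k,z_k)$,
which holds by minimality of $z_{k+1}$. Take $x=x_{k-1}$, $x'=x_k$, $z=z_k$, and
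let $d,e,B$ be as in Lemma~\ref{lem:key}. Then $a=y_k-z_k=-d/(2\beta)$ and
$D(x')-z=a+d-e$. Expanding the squares in~\eqref{eq:H1} and applying the lemma,
\begin{align*}
H(x',z)-H(x,z)
&=g(x')-g(x)+\ip{2a+d-e}{d-e}-\ip{a+p+\tfrac12d}{d}\\
&=B+\norm{e}^2+\ip{a+\tfrac12d}{d-2e}\\
&\le\Big(\frac{1+L}{2}-\frac1{2\beta}\Big)\ip{d}{d-2e}.
\end{align*}
The first factor is negative, and
$\ip{d}{d-2e}\ge(1-2L)\norm{d}^2=4\beta^2(1-2L)\norm{a}^2$. This
proves~\eqref{eq:decrease}.

Next, \eqref{eq:taylor} with $v=-2\nabla g(x)$ and $L\le\frac12$ gives
$g(R(x))\le g(x)-\norm{\nabla g(x)}^2$. Hence, by~\eqref{eq:H2},
\begin{equation}\label{eq:lower}
E_1\ge E_k\ge\lambda f(z_k)+\tfrac12\norm{z_k-R(x_{k-1})}^2+g(R(x_{k-1})).
\end{equation}
The three terms on the right are bounded from below, so $(E_k)$ converges.

\medskip
\noindent\textbf{(ii)} Summing~\eqref{eq:decrease} gives
$\sum_{k\ge1}\norm{y_k-z_k}^2\le(E_1-E_\infty)/\delta$. Thus $y_k-z_k\to0$ and
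$\min_{k\le K}\norm{y_k-z_k}^2\le(E_1-E_\infty)/(\delta K)$.

\medskip
\noindent\textbf{(iii)} Each of the three terms in~\eqref{eq:lower} is also
bounded from above. As $g$ is coercive, $R(x_{k-1})$ is bounded, and so in turn
are $z_k$, $y_k$ and $x_{k-1}=2y_k-R(x_{k-1})$. As $f(z_k)$ is bounded and $f$
is lsc, the points $w_k=(x_{k-1},z_k)$ lie in a compact subset $S$ of the open
set $\R^n\times\dom f$. On this open set $H$ is analytic by~\eqref{eq:H1}, and
$\nabla_xH(x,z)=(\id-2\nabla^2g(x))(D(x)-z)$. Moreover $\nabla_zH(w_k)=0$ by
minimality of $z_k$. Therefore
\begin{equation}\label{eq:grad}
\norm{\nabla H(w_k)}\le2\norm{y_k-z_k}.
\end{equation}

We now use the standard telescoping argument~\cite{AMA,AB}. Let
$r_k=E_k-E_\infty$, which decreases to $0$. Cover the compact set
$S\cap\{H=E_\infty\}$ by finitely many neighborhoods given by
Lemma~\ref{lem:loj} at its points. This set contains every cluster point of
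$(w_k)$, so $w_k$ eventually stays in their union. Taking the largest exponent
$\theta$ and using~\eqref{eq:grad}, we find $C>0$ such that
\begin{equation}\label{eq:loj}
r_k^\theta\le C\norm{y_k-z_k}\qquad\text{for all large }k .
\end{equation}
If some $r_k$ is zero, then $(x_k)$ is eventually constant
by~\eqref{eq:decrease}. Otherwise, the concavity of $t\mapsto t^{1-\theta}$,
together with~\eqref{eq:decrease} and~\eqref{eq:loj}, gives for large $k$
\[
r_k^{1-\theta}-r_{k+1}^{1-\theta}
\ge(1-\theta)\frac{r_k-r_{k+1}}{r_k^\theta}
\ge\frac{(1-\theta)\delta}{C}\norm{y_k-z_k}.
\]
The left side telescopes, so $\sum_k\norm{x_k-x_{k-1}}<\infty$. Hence $x_k$ has
a limit $x^*$, and $y_k$ and $z_k$ tend to $y^*=D(x^*)$.

It remains to check that $y^*$ is critical. Put $p^*=\nabla g(x^*)$, so that
$R(x^*)=y^*-p^*$ and $x^*=y^*+p^*$. For every $u\in\R^n$,
\begin{align*}
\lambda f(y^*)+\tfrac12\norm{p^*}^2&\le\lambda f(u)+\tfrac12\norm{u-y^*+p^*}^2,\\
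\phi(y^*)+\tfrac12\norm{p^*}^2&\le\phi(u)+\tfrac12\norm{u-y^*-p^*}^2 .
\end{align*}
The first line is the limit of the inequality that defines $z_k$, since $f$ is
lsc. The second says that $y^*\in\prox_\phi(x^*)$. Their sum is
$F(y^*)\le F(u)+\norm{u-y^*}^2$, so $y^*$ is a critical point of $F$.
\end{proof}

\begin{remark}[Penalized potentials]
To enforce coercivity, \cite[Section~3.3]{HCLP} suggests adding to the analytic
potential a multiple of the squared distance to a set such as the box
$[-1,2]^n$. The resulting $g$ is not analytic, but (iii) remains true for it.
Indeed, $\R^n$ is then a union of $3^n$ products $Q_j$ of nondegenerate closed
intervals, on each of which $g$ agrees with an analytic function
$g_j:\R^n\to\R$. By continuity, $\nabla g_j=\nabla g$ and
$\norm{\nabla^2g_j}\le L$ on $Q_j$. Define $H_j$ by~\eqref{eq:H1} with $g_j$ and
$\id-\nabla g_j$ in place of $g$ and $D$. When $x_{k-1}\in Q_j$, we have
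$H_j(x_{k-1},\cdot)=H(x_{k-1},\cdot)$, so $H_j(w_k)=E_k$ and $H_j$
satisfies~\eqref{eq:grad}. The covering argument, applied to each of these
finitely many subsequences, gives~\eqref{eq:loj}. The rest of the proof is
unchanged.
\end{remark}

\section{Conclusion}

For a Gradient Step denoiser, the hypotheses bear on the potential $g$, and the
Douglas-Rachford envelope is an explicit expression in $f$, $g$ and $\nabla g$.
Working with this expression reduces the convergence of ProxPnP-DRS, for every
regularization parameter, to Taylor bounds and the \L{}ojasiewicz inequality.
The two conditions in~\eqref{eq:range} are the signs of the two factors in the
final estimate of (i). The condition $L<\frac12$ makes the reflected denoiser
$R$ strongly monotone. The condition $2\beta<2/(1+L)$ is the usual stepsize
bound for the update of $x$, which is a gradient step of size $2\beta$ on the
$(1+L)$-smooth function $\frac12\norm{\cdot-z_k}^2-g$.

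\end{document}
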